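# Conditional Optimality of the O(√n L) Iteration Bound for Linear Programming, for up to √n Bits of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

From a point on the central path of a linear program with $n$ variables, the duality gap can be reduced by a factor $2^{-L}$ in $O(\sqrt n\,L)$ iterations. We consider all algorithms whose iterations take polynomial work and polylogarithmic parallel time. These include power series algorithms of any polynomial order. We show that, at each accuracy $L=n^\beta$ with $0<\beta\le 1/2$, no such algorithm improves the product $\sqrt n\,L$ by a polynomial factor, unless every small-memory computation admits a polynomial parallel speedup.

The proof rests on an unconditional reduction. For any $P\le\sqrt T$, it encodes $T$ steps of a machine of size $S\ge\log T$ in a linear program with $n\le (T/P)^{2+\epsilon}S^{O(1)}$ variables, which has to be solved to only $O(P\log n)$ bits. We also prove that linear programming from a central point is P-hard already at $O(\log n)$ bits.

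## 1. Introduction

Path following algorithms [18, 21] gain $L$ bits of accuracy in $O(\sqrt n\,L)$ iterations. Monteiro, Adler and Resende [19] replaced the Newton step by the Taylor polynomial of order $r$ of the weighted path through the current iterate. They obtained the bound $O((\sqrt n\,L)^{1+1/r})$, and observed that even $r=n$ does not raise the order of the cost of an iteration.

Their bound tends to $\sqrt n\,L$ and goes no further. Yet the full power series determines the entire path. One may therefore hope that a better use of high order information would lower the factor $\sqrt n$, or at least avoid paying it again for every bit.

The known lower bounds fall into three groups:

- (a) Bounds for particular algorithms, or for polygonal curves near a central path, e.g. [1], [2], [6] and [25].
- (b) Bounds for parallel convex minimization with an oracle, e.g. [4] and [20].
- (c) P-completeness results, e.g. [7], [17], [23] and [26].

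Group (a) does not cover algorithms that leave the path or use arbitrary functions of its derivatives. Group (b) does not cover algorithms that can read the constraint matrix. The reductions of group (c) encode a circuit gate by gate, so that an error can double at each level; see [10, section 2] for an explicit instance. They need a number of bits proportional to the depth of the circuit, and so are compatible with algorithms taking $O(L)$ iterations.

The closest earlier work is on interactive proofs. Feige and Kilian [8] and Kalai, Raz and Rothblum [13] control the growth of errors by checking random symbols of an encoded configuration, an idea that we borrow. Kalai, Raz and Regev [12] used [13] to prove hardness of approximate linear programming. Their reduction has quasi-polynomial size, and so gives no polynomial bound in terms of $n$.

This paper proves two results.

1. Unless NC = P, no algorithm with parallelizable iterations has an iteration bound $(L\log n)^{O(1)}$ (theorem 3.3).
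2. If small-memory computations are inherently sequential (assumption 2.1), no such algorithm needs only $O(n^{1/2-\gamma}L)$ iterations at accuracy $L=n^\beta$, for any $\gamma>0$ and any $\beta\in(0,1/2]$ (corollary 4.2).

The second result concerns the product of the two factors. It excludes $\sqrt{nL}$ and $\sqrt n\,L^{0.99}$, as well as amortized bounds such as $n^{0.99}+L$. A lower bound of $\sqrt n$ for a fixed accuracy would not exclude these: chaining $L$ hard instances with $n/L$ variables each yields only $\sqrt{nL}$. Our construction instead uses the same variables again for every new group of bits.

Throughout, $L$ is the number of bits of accuracy. In [19] it is the input length, which bounds the accuracy needed for an exact solution. Our optimality result covers only $L\le\sqrt n$.

Section 2 fixes the model and shows that it contains the power series algorithms. Section 3 gives the basic reduction and the first result. Section 4 gives the multilevel reduction and the second result. Section 5 contains concluding remarks.

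## 2. Motivation

We write $e$ for the vector of ones, $[B]$ for $\{1,\dots,B\}$, and $\log$ for the logarithm to base 2. Consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},$$

with integer data and $x\in\mathbb R^n$. We call it *centered* if a feasible point with $x=z=e$ is given. This point lies on the central path and has duality gap $n$. To *solve the program to $L$ bits* is to find a feasible point with $x^Tz\le n2^{-L}$.

A map is *in NC* if it is computed by uniform Boolean circuits of polynomial size and polylogarithmic depth. An algorithm has *parallel iterations* if its state is a string of polynomial length, and its initialization, each iteration and its output step are in NC. Rational linear algebra is in NC [5], so the usual interior point algorithms, with rounded iterates, have parallel iterations [9]. No feasibility or centrality condition is imposed on intermediate states.

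A *machine of size $S$* is a map $F:\{0,1\}^S\to\{0,1\}^S$ whose coordinates are given by formulas with at most $S$ leaves and arbitrary binary gates. One step of a Turing machine with bounded tape is an example.

**Assumption 2.1:** There is no $\gamma>0$ such that $F^T(\sigma)$ can be computed from $(F,\sigma,T)$, for all machines $F$ of size $S$, by uniform circuits of size $(ST)^{O(1)}$ and depth $T^{1-\gamma}S^{O(1)}$.

If this failed, every computation whose memory is a small enough power of its running time could be polynomially accelerated. In particular, iterated hashing and repeated squaring would not be sequential, contrary to the assumptions behind delay functions [3]. We use assumption 2.1 only in corollary 4.2.

We first check that raising the order does not take us out of the model.

**Proposition 2.2:** *Let $w$ be a rational interior point of a linear or convex quadratic program with $A$ of full row rank. The first $r$ Taylor coefficients of the weighted path through $w$ are computable in NC, with $r$ given in unary.*

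**Proof:** Multiply the path equations by the inverse of the Newton matrix at $w$. The displacement $d(t)$ along the path then satisfies $d=ta+H(d,d)$, with $a$ rational and $H$ rational, symmetric and bilinear. Let $M$ be a common denominator, and put $u(t)=d(M^2t)/M$. Then $u=t\bar a+\bar H(u,u)$, where $\bar a=Ma$ and $\bar H=MH$ are integral. By the Catalan recurrence, the first $r$ coefficients of $u$ are integers of polynomial length.

We use Newton's method for power series [15]. If $v\equiv u \pmod{t^k}$ with $k\ge1$, then

$$v+(I-2\bar H(v,\cdot))^{-1}\big(t\bar a+\bar H(v,v)-v\big)\equiv u\pmod{t^{2k}}.$$

The inverse is a truncated geometric series, computed by repeated squaring. Thus $O(\log r)$ stages, each in NC, suffice. □

Padé approximation, changes of parameter and searches over polynomially many step sizes can therefore be added without leaving the model.

Our reductions produce feasibility problems. A *$\tau$-solution* of $Ax=b$ is a vector $x\ge0$ that violates each equation by at most $\tau$. An artificial variable, as in [14], turns such a problem into a centered program.

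**Lemma 2.3:** *Let $Ax=b$ have $N$ variables and entries in $[-1,1]$, and let $n\ge N+2$. The program*

$$\min\{\theta:\ Ax+\theta(b-Ae)=b,\ \ e^Tx+e^Tx'=n-1,\ \ x,x',\theta\ge0\},\qquad x'\in\mathbb R^{n-N-1},$$

*is centered. Its value is $0$ if $Ax=b$ has a solution in $[0,1]^N$. Its value is at least $\tau/(N+1)$ if there is no $\tau$-solution.*

**Proof:** The vector of ones is feasible. The multiplier $-1$ on the last row, with $0$ on the others, gives $z=e$. A solution in $[0,1]^N$ extends to a feasible point with $\theta=0$. Finally, every feasible $x$ is an $(N+1)\theta$-solution. □

We clear denominators row by row. Redundant rows can be deleted in NC.

The difficulty is that a linear program cannot exclude a mixture of the true computation with a small mass of false ones. We must keep that mass from growing. Three devices are used.

- A hash function, whose collision bound is enforced by polynomially many linear constraints, separates false mass from true mass.
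- Successive time slots use successive seeds of the hash function, so the seeds cost no extra variables.
- The true computation occupies few of the variables. The remaining ones are lent to later parts of the computation, which run at a much smaller scale.

## 3. The Basic Reduction and a Completeness Result

A *system* is a set of homogeneous linear equations in nonnegative variables, with coefficients in $[-1,1]$. Inequalities are written with slack variables. The *size* of a system is its number of variables plus its number of equations.

Let $K$ be a power of two. A *code* on $S$ bits with parameter $K$ is a family of $\mathbb F_2$-linear maps $h_r:\{0,1\}^S\to\{0,1\}^{\log K}$, indexed by *seeds* $r\in[K]$. We identify their values with $[K]$. The *fingerprint* of a state $\sigma$ is the 0/1 array $\phi(\sigma)\in\mathbb R^{K\times K}$ with ones at the positions $(r,h_r(\sigma))$. For $y\ge0$ define

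$$|y|=\frac1K\sum_{r,v}y(r,v),\qquad \operatorname{agr}(y,\sigma)=\frac1K\sum_r y(r,h_r(\sigma)),\qquad \operatorname{err}(y,\sigma)=|y|-\operatorname{agr}(y,\sigma).$$

We call $|y|$ the *mass* of $y$, and use $|\cdot|$ also for the corresponding $\ell_1$-norm of signed arrays. The error is linear in $y$, lies between $0$ and $|y|$, and is 1-Lipschitz in this norm.

The next theorem shows that a formula can be applied to a fingerprint with almost no amplification of the error. Its proof comes at the end of the section.

**Theorem 3.1:** *For each $\alpha\in(0,1/2]$ there are a power of two $q$ and a constant $c$ as follows. For every $S\ge2$ and every $K=q^k$, $k\ge1$, there is a code with this property. Let $g_1,\dots,g_N$ be formulas on $S$ bits with at most $\ell$ leaves each, and suppose*

$$\lambda:=2\ell S^cK^{\alpha-1}\le1 .$$

*Then there is a system of size at most $R=N\ell(SK)^c$, whose variables include $y$ and $o_1,\dots,o_N$, such that:*

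*(a) For every $\sigma$ there is a 0/1 solution with $y=\phi(\sigma)$ and $o_j=g_j(\sigma)$ for all $j$.*

*(b) If $g_j(\sigma)=1$, every $\tau$-solution satisfies $o_j\ge|y|-(1+\lambda)\operatorname{err}(y,\sigma)-R\tau$.*

*The code and the system are constructible in NC, with $K$ given in unary.*

We call $\lambda$ the *leak*. We use the theorem in two forms, in which $R$ is increased by one.

**Corollary 3.2:** *Under the hypotheses of theorem 3.1 there are the following systems.*

*(a) A **link** $y\to y'$ for a map $G$, where $y'$ may refer to a second code $\phi'$, and the entries of $\phi'(G\sigma)$ are given by formulas with at most $\ell$ leaves. It contains the equation $|y'|=|y|$, and admits $(y,y')=(\phi(\sigma),\phi'(G\sigma))$ for every $\sigma$. Its $\tau$-solutions satisfy, for every $\sigma$,*

$$\operatorname{err}(y',G\sigma)\le(1+\lambda)\operatorname{err}(y,\sigma)+R\tau. \tag{1}$$

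*(b) A **filter** on $y$ for a condition given by such a formula. It admits $y=\phi(\sigma)$ whenever $\sigma$ satisfies the condition. If $\sigma$ violates the condition, its $\tau$-solutions satisfy*

$$|y|\le(1+\lambda)\operatorname{err}(y,\sigma)+R\tau. \tag{2}$$

**Proof:** For (a), let the $g_j$ be the entries of $\phi'(G\sigma)$, and let $y'=o$. Average theorem 3.1(b) over the entries that equal one. For (b), let $g_1$ be the negation of the condition, and impose $o_1=0$. □

An entry of $\phi'(\sigma)$ is a conjunction of $\log K'$ parity conditions, where $K'$ is the parameter of $\phi'$. So for a machine of size $S$ one may take $\ell=S^2\log K'$.

**Theorem 3.3:** *There is a constant $C$ for which the following problems are P-hard under NC reductions.*

*(a) Given a centered program with $n$ variables and integer data bounded by $n^C$, distinguish optimal value $0$ from optimal value at least $n^{-C}$.*

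*(b) Given a matrix game with at most $n$ rows and columns and payoffs in $[-1,1]$, approximate its value within $n^{-C}$.*

**Proof:** Take a circuit with $S$ inputs and gates in total, and give each of them one bit of the state. Let $F$ update all gates simultaneously. For a suitable $\sigma$, the first bit of $F^S(\sigma)$ is the output of the circuit.

Take $\alpha=1/2$, and $K=S^{O(1)}$ large enough that $\lambda\le1/S$. Impose $y_0=\phi(\sigma)$, links $y_{t-1}\to y_t$ for $F$ with $t\in[S]$, and a filter on $y_S$ requiring the first bit to be 1.

If the output is 1, there is a 0/1 solution. Suppose it is 0. By (1), a $\tau$-solution has

$$\operatorname{err}(y_S,F^S\sigma)\le3(K+SR)\tau,\qquad |y_S|\ge1-(K+S)\tau .$$

Then (2) forces $\tau\ge S^{-O(1)}$, and lemma 2.3 gives (a).

For (b), let $N$ be the number of variables. The minimizing player chooses a vertex of the simplex $\{x\ge0: e^Tx\le N\}$. The maximizing player chooses an equation and a sign, and receives the signed residual divided by $N+1$. The value is $0$ in the first case and at least $S^{-O(1)}$ in the second. □

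Part (a) gives the first result of the introduction. Adding 2 to the payoffs in (b) gives a positive linear program. Hence the dependence on $1/\epsilon$ in the parallel algorithm of Luby and Nisan [16] cannot be made polylogarithmic unless NC = P.

Two lemmas are needed for theorem 3.1. Put $\nu=\lceil8/\alpha\rceil$ and $\rho=2\nu/q$. Choose the power of two $q$ so large that

$$\xi:=\tfrac12\rho^{-(1-\alpha/2)}\ge q^{1-\alpha}.$$

Let $\mathbb F$ be the field with $q$ elements. The first lemma is a form of Schulman's tree codes [22].

**Lemma 3.4:** *There are $\omega_0,\dots,\omega_{k-1}\in\mathbb F^\nu$ such that the linear map*

$$E(a)_t=\sum_{s\le t}a_s\,\omega_{t-s},\qquad a\in\mathbb F^k,\ t\in[k],$$

*has the following property. If the first nonzero entry of $a$ is $a_s$, then for $s<t\le k+1$ at least $(1-\alpha/2)(t-s)$ of the vectors $E(a)_s,\dots,E(a)_{t-1}$ are nonzero.*

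**Proof:** By shifting, it suffices to treat $s=1$. Choose the $\omega_t$ uniformly at random. If $a_1\ne0$, then $E(a)_1,\dots,E(a)_l$ are independent and uniform. The probability that more than $\alpha l/2$ of them vanish is at most $2^lq^{-4l}$. Summing over the at most $q^l$ prefixes of $a$, and over $l$, gives at most $\sum_{l\ge1}4^{-l}<1$. □

There are only $K^\nu$ candidates, so $\omega$ can be found in NC by exhaustive search.

We now define the code. Seeds are sequences $r\in\mathbb F^k$. Place the bits of $\sigma$, padded with zeros, at the leaves of a complete binary tree of depth $m=\lceil\log S\rceil$. Each node receives a *stream* in $\mathbb F^k$.

- Leaf $i$ receives $(\sigma_i,0,\dots,0)$.
- A node whose children have streams $a,a'$ receives the stream $\bar a$ with $\bar a_1=0$ and $\bar a_{t+1}=p_t(r_{t+1})$. Here $p_t$ is the polynomial of degree less than $2\nu$ with coefficient list $(E(a)_t,E(a')_t)$.

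Let $h_r(\sigma)$ be the stream of the root. It is linear in $\sigma$ and computable in NC. The first $t$ symbols of every stream depend on the seed only through $r_1,\dots,r_t$.

All levels of the tree use the same seed. A difference at a leaf climbs the tree with a random delay at each level, and the next lemma shows that linear constraints suffice to bound these delays.

**Lemma 3.5:** *For a suitable $c=c(\alpha)$, every $i\in[S]$ and every $b\in\{0,1\}$, there is a system $\mathcal C_{i,b}$ of size at most $(SK)^c$, whose variables include $y$, such that:*

*(a) If $\sigma_i=b$, there is a 0/1 solution with $y=\phi(\sigma)$.*

*(b) If $\sigma_i\ne b$, every $\tau$-solution satisfies $\operatorname{agr}(y,\sigma)\le\delta|y|+(SK)^c\tau$, where $\delta=S^cK^{\alpha-1}$.*

**Proof:** Number the nodes on the path from leaf $i$ to the root $0,1,\dots,m$. The variables are:

- a scalar $M$;
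- $y_l(r,a)$, the mass of stream $a$ at node $l$ under seed $r$, with $y_m=y$;
- $z_l(r,a,a')$ for $l\ge1$, the joint mass of stream $a$ at node $l-1$ and stream $a'$ at its sibling.

The equations are:

(i) $y_0(r,a)=M$ if $a=(b,0,\dots,0)$, and $y_0(r,a)=0$ otherwise.

(ii) $\sum_{a'}z_l(r,a,a')=y_{l-1}(r,a)$.

(iii) $y_l(r,\bar a)$ is the sum of $z_l(r,a,a')$ over the pairs that produce $\bar a$ under seed $r$.

(iv) For each $t$, the marginal of $z_l(r,\cdot,\cdot)$ on the first $t$ symbols of $a$ and $a'$ is the same for all seeds that agree in $r_1,\dots,r_t$.

The indicators of the actual streams, with $M=1$, prove (a).

For (b), consider first an exact solution; then $M=|y|$. Call a symbol *correct* if it equals the one that $\sigma$ produces at the same node and position under the same seed. Let $D_l(r,a)$ be the first incorrect position of the stream $a$ at node $l$, or $k+1$ if there is none. Put

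$$\Phi_l=\frac1K\sum_{r,a}y_l(r,a)\,\xi^{D_l(r,a)} .$$

Since $\sigma_i\ne b$, we have $\Phi_0=\xi M$. We claim that $\Phi_l\le3\xi\,\Phi_{l-1}$.

Regard $z=z_l/K$ as a measure on triples $(r,a,a')$. Let $D$ and $\bar D$ be the first incorrect positions at node $l-1$ and node $l$. Fix $s\le k$. For $s\le t\le k$, let $N_t$ be the number of positions in $\{s,\dots,t-1\}$ at which $E(a)$ differs from the encoding of the correct stream. Let $V_t$ be the integral of $\rho^{-N_t}$ over the event that $D=s$ and the parent's symbols $s+1,\dots,t$ are correct.

The integrand of $V_{t+1}$ depends only on $r_{t+1}$ and on the first $t$ symbols of $r,a,a'$. By (iv), $r_{t+1}$ is uniform given those symbols. If $N_{t+1}=N_t+1$, then $p_t$ differs from the correct polynomial, so the parent's next symbol is correct for at most a fraction $\rho$ of the values $r_{t+1}$. Hence $V_{t+1}\le V_t$, and so $V_t\le V_s=z(D=s)$.

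On the event $D=s$, lemma 3.4 gives $N_t\ge(1-\alpha/2)(t-s)$. Therefore

$$z(D=s,\ \bar D>t)\le(2\xi)^{-(t-s)}\,z(D=s).$$

It follows that

$$\int_{D=s}\xi^{\bar D}\,dz\le\Big(\xi^s+\sum_{t=s}^k\xi^{t+1}(2\xi)^{-(t-s)}\Big)z(D=s)\le3\xi\cdot\xi^s\,z(D=s).$$

For $s=k+1$ the final bound is trivial. Summing over $s$ and using (ii) and (iii) proves the claim.

We conclude that $\xi^{k+1}\operatorname{agr}(y,\sigma)\le\Phi_m\le(3\xi)^m\xi M$. This gives (b) for exact solutions, because $\xi^k\ge K^{1-\alpha}$ and $(3\xi)^m\le S^c$.

The argument only adds multiples of equations and of nonnegativity constraints. The multipliers are built from $(3\xi)^m$, $\xi^{k+1}$, $\rho^{-k}$ and counting factors, so they are polynomial in $S$ and $K$. For a $\tau$-solution the bound therefore changes by at most $(SK)^c\tau$, once $c$ is large enough. □

**Proof (Theorem 3.1):** For each $i$, impose $y=y^{i,0}+y^{i,1}$, with $y^{i,b}$ constrained by $\mathcal C_{i,b}$.

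For each position $u=(r,v)$, make a copy of every formula, using the usual local distributions [24]. Each wire carries two masses, one for each truth value. A leaf reading bit $i$ carries $(y^{i,0}(u),y^{i,1}(u))$. Each gate has four variables, one for each pair of input values. Their marginals are the masses on its input wires, and their sums by output value are the masses on its output wire.

Let $o_j$ be $1/K$ times the sum, over $u$, of the mass of the value 1 at the output of $g_j$. Part (a) is immediate.

For (b), fix $\sigma$ and an exact solution, and put $y^\times_i=y^{i,1-\sigma_i}$. Since $\delta\le1/2$, lemma 3.5 gives

$$\operatorname{agr}(y_i^\times,\sigma)\le2\delta\operatorname{err}(y_i^\times,\sigma)\le2\delta\operatorname{err}(y,\sigma).$$

At a gate, the mass of the wrong output value is at most the sum of the masses of the wrong input values. So in copy $u$, the wrong output has mass at most the sum of $y_i^\times(u)$ over the leaves. Summing over the positions $u=(r,h_r(\sigma))$ gives, when $g_j(\sigma)=1$,

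$$o_j\ge\operatorname{agr}(y,\sigma)-2\ell\delta\operatorname{err}(y,\sigma).$$

This is (b) for $\tau=0$. For a $\tau$-solution, the equations used contribute at most $R\tau$, after $c$ is enlarged. □

## 4. The Multilevel Reduction

The reduction of section 3 has polynomial size, but with a large exponent. We now obtain the exponent that matches the upper bound.

**Theorem 4.1:** *For every $\epsilon>0$ there are a constant $C$ and a map in NC as follows. The input is a machine $F$ of size $S\ge2$, a state $\sigma$, and integers $T,P$ in unary, with $\log T\le S$ and $1\le P\le\sqrt T$. The output is a centered program with*

$$n\le(T/P)^{2+\epsilon}S^C$$

*variables and integer data bounded by $n^C$. Its optimal value is $0$ if the first bit of $F^T(\sigma)$ is 1, and at least $n^{-CP}$ otherwise.*

Thus $L=O(P\log n)$ bits determine the outcome, and $\sqrt n\,L\le T^{1+\epsilon}S^{O(1)}$. At the end of the range, $T^{1+\epsilon}S^{O(1)}$ variables and $O(\sqrt T\log n)$ bits suffice.

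**Corollary 4.2:** *Suppose assumption 2.1 holds, and fix $\beta\in(0,1/2]$ and $\gamma>0$. No algorithm with parallel iterations solves all centered programs to $L=\lceil n^\beta\rceil$ bits in $O(n^{1/2-\gamma}L)$ iterations. This remains true for programs with polynomially bounded integer data.*

**Proof:** Suppose there is such an algorithm. We may assume $\gamma<1/2$ and, by padding, $S\ge\max(2,\log T)$.

Apply theorem 4.1 with $P=\lfloor T^{2\beta/(1+2\beta)}\rfloor\le\sqrt T$. Using the variables $x'$ of lemma 2.3, enlarge the program to

$$n=\big\lceil T^{(2+\epsilon)/(1+2\beta)}S^{C'}\big\rceil$$

variables. For a large constant $C'$ we have $n^\beta\ge PS^{C'\beta}\ge(CP+2)\log n$. Solving the program to $\lceil n^\beta\rceil$ bits therefore reveals the first bit of $F^T(\sigma)$. The other bits are found in parallel in the same way.

The resulting circuits have polynomial size and depth

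$$n^{1/2+\beta-\gamma}(\log n)^{O(1)}\le T^{(1+\epsilon/2)(1-2\gamma/(1+2\beta))}S^{O(1)} .$$

For small $\epsilon$ the exponent of $T$ is less than 1, contradicting assumption 2.1. □

In particular, under assumption 2.1, an iteration bound $O(n^aL^b)$ requires both $a\ge1/2$ and $a+b/2\ge1$. By proposition 2.2, this applies to power series algorithms of any polynomial order.

We now prove theorem 4.1, beginning with the parameters. We shall fix, in this order, a small $\alpha$ with $1/\alpha$ an integer, a large integer $J$ such that $\alpha J\ge2$ is an integer, and a large constant $C_1$. Let $B$ be a power of $q(\alpha)$ with $B\ge S^{C_1}$. All states will have at most $\bar S=2^JS$ bits.

For each state length we use two codes from theorem 3.1.

- The *short code* has exponent $\alpha$ and parameter $B$. Below, $h_t$ with $t\in[B]$ always refers to it.
- The *long code* has exponent $1/2$. Its parameter $K$ is the least power of $q(1/2)$ with $K\ge B^{10\alpha J}$. Fingerprints refer to it unless we say otherwise.

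All formulas below have at most $\ell=\bar S^2\log K$ leaves. For large $C_1$ we have $8\ell\bar S^c\le B^\alpha$, for the constants $c$ of both codes. Hence links and filters that read the long code have leak at most $\lambda_*$, and links that read the short code have leak at most $d/B$, where

$$\lambda_*=B^{-4\alpha J},\qquad d=B^{2\alpha}/4\ge1 .$$

From now on, $R=(\bar SB)^{c_1}K^{c_0}$ is a common bound for the size of the parts added per port below, and for the coefficient of the tolerance in each estimate. Here $c_0$ is an absolute integer, and the integer $c_1$ depends only on $\alpha$. This is possible because the exponent of the long code is fixed. We choose $\alpha\le\min(1/2,\epsilon/(40c_0))$, and then $J$ large, so that

$$R\le B^{2c_1+c_0+10c_0\alpha J}\le B^{\epsilon J/2}. \tag{3}$$

The object that we build can evaluate a map on many states at once, provided that their masses are well separated.

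**Definition 4.3:** A $(p,\lambda,\eta)$-*simulator* of a map $G$ is a system with *ports* $(y_j,y_j')$, $j\in[p]$, which contains the equations $|y_j|=|y_j'|$ and has two properties for all states $\sigma_1,\dots,\sigma_p$.

(a) If $m_1\le1$ and $0<m_{j+1}\le\eta m_j$ for all $j$, where $m_1>0$, there is a solution with entries in $[0,1]$ such that $y_j=m_j\phi(\sigma_j)$ and $y_j'=m_j\phi(G\sigma_j)$.

(b) Let $\tau_0,\dots,\tau_j\ge0$ satisfy $\tau_{i-1}\le\eta\tau_i$ for $i\le j$. If a $\tau_0$-solution has $\operatorname{err}(y_i,\sigma_i)\le\tau_i$ for all $i\le j$, then

$$\operatorname{err}(y_j',G\sigma_j)\le(1+\lambda)\tau_j .$$

Property (b) assumes nothing about the ports after $j$. This is what will allow us to feed each output into the next port.

Variables are shared by means of a *router*. It handles pairs $Z=(u,u')$ of nonnegative $K\times K$ arrays, with norm $\|Z\|=|u|+|u'|$. Its inputs are pairs $Y_{j,v}$ with $\|Y_{j,v}\|=2\mu_j(v)$ for $j,v\in[B]$, and further pairs $Z_{B+1,v}$ for $v\in[B]$. Its constraints, for all $j,v\in[B]$, are

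$$Z_{j+1,v}=X_{j,v}+D_{j,v},\qquad Z_{j,v}=X_{j,v}+Y_{j,v}, \tag{4}$$

$$\tfrac12\|D_{j,v}\|\le\mu_j(v),\qquad \tfrac12\|X_{j,v}\|\le\eta\sum_{v'\ne v}\mu_j(v'). \tag{5}$$

It has $2B$ *outlets*: the regular outlets $Z_{1,v}$ and the spare outlets $\sum_vD_{j,v}$. Informally, user $j$ takes one of $B$ positions and moves its later occupant to spare outlet $j$.

Fix *addresses* $v_1,\dots,v_B\in[B]$. The *jobs* are the pairs $Y_{j,v_j}$, with index $j$ and address $v_j$, and the *dummy jobs* $Z_{B+1,v}$, with index $B+1$ and address $v$. Assign a job of index $j$ and address $v$ to spare outlet $i$, where $i<j$ is largest with $v_i=v$. If there is no such $i$, assign it to regular outlet $v$. This is a bijection between jobs and outlets.

**Lemma 4.4:** *Let $\eta\le1$, $A_j=\sum_{v\ne v_j}\mu_j(v)$ and $A_{B+1}=0$.*

*(a) Suppose all $A_j$ vanish, and every job of index greater than $j$ has norm at most $\eta\|Y_{j,v_j}\|$. Then (4) and (5) have a solution in which each outlet equals its job.*

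*(b) In a $\tau$-solution, a job of index $j$ differs in norm from its outlet by at most $2\eta A_j+4\sum_{i<j}A_i+R\tau$.*

**Proof:** For (a), proceed from $j=B$ down to $1$. Put $D_{j,v_j}=Z_{j+1,v_j}$, put $X_{j,v}=Z_{j+1,v}$ for $v\ne v_j$, and set the remaining $D_{j,v}$ and $X_{j,v}$ to zero.

For (b), take first $\tau=0$. By (4) and (5),

$$\|Z_{i,v_i}-Y_{i,v_i}\|=\|X_{i,v_i}\|\le2\eta A_i,$$

$$\|Z_{i,v}-Z_{i+1,v}\|\le\|Y_{i,v}\|+\|D_{i,v}\|\le4A_i\qquad(v\ne v_i),$$

$$\Big\|\sum_vD_{i,v}-Z_{i+1,v_i}\Big\|\le\|X_{i,v_i}\|+\sum_{v\ne v_i}\|D_{i,v}\|\le4A_i .$$

Follow the job from its own index down to its outlet, and add these bounds. Violations of the constraints add at most $R\tau$. □

The next lemma is the main step. It multiplies both the number of ports and the number of simulated steps by $B$, while the size grows by a factor of only about $B^2$. We write $\mathrm{id}\times G$ for the map $(c,s)\mapsto(c,Gs)$ on states of double length.

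**Lemma 4.5:** *Let $\Pi$ be a $(p,\lambda,\eta)$-simulator of $\mathrm{id}\times G$, with*

$$25B\lambda_*\le\lambda\le\frac1{8B},\qquad\eta\le\lambda_* .$$

*Then there is a $(Bp,\,4d\lambda,\,\eta')$-simulator of $G^B$, where $\eta'=\eta^2/(2R)$, of size at most $2B^2\operatorname{size}(\Pi)+BpR$.*

**Proof:** *Construction.* For each port $j\in[Bp]$, impose $|y_j|=|y_j'|$ and introduce:

1. An array $\mu_j\in\mathbb R^{B\times B}$ for the short code, and a link $\mu_j\to y_j$ for the identity map.
2. Arrays $w_j^0,\dots,w_j^B$ for states of double length, a link $y_j\to w_j^0$ for $s\mapsto(s,s)$, and a link $w_j^B\to y_j'$ for $(c,s)\mapsto s$.
3. For $t,v\in[B]$, a pair $Y^t_{j,v}=(u^t_{j,v},u'^t_{j,v})$, with
$$\sum_vu^t_{j,v}=w_j^{t-1},\qquad\sum_vu'^t_{j,v}=w_j^t,\qquad|u^t_{j,v}|=|u'^t_{j,v}|=\mu_j(t,v).$$
4. For $t,v\in[B]$, a filter on $u^t_{j,v}$ for the condition $h_t(c)=v$ on the first half $c$ of the state.

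Divide the ports into $p$ consecutive groups of $B$. For each slot $t$ and each group $g$, feed the pairs $Y^t_{j,v}$ of the group into a router. The first component of each dummy job is fixed to $\eta|y_{gB}|\,\phi(0)$, and the second component is free.

For each $t$, take $2B$ copies of $\Pi$, one for each outlet number. Port $g$ of a copy is the corresponding outlet of the router of group $g$. The size bound follows.

Given the states $\sigma_j$, write $s_j^t=(\sigma_j,G^t\sigma_j)$. In slot $t$, give port $j$ the address $v_j^t=h_t(\sigma_j)$. Its job has the *state* $s_j^{t-1}$, and dummy jobs have the state $0$.

*Property (a).* Let $\mu_j$ and $w_j^t$ be $m_j$ times the fingerprints of $\sigma_j$ and $s_j^t$. Put all of this mass at the address $v_j^t$. Let the second component of each dummy job be the fingerprint of $(\mathrm{id}\times G)(0)$, with the same mass as the first. Lemma 4.4(a) applies.

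The outlets of group $g$ have masses at least $\eta m_{gB}$. Those of group $g+1$ have masses at most $\eta'm_{gB}\le\eta^2m_{gB}$. So property (a) of $\Pi$ completes the solution.

*Property (b).* Fix a $\tau_0$-solution and numbers $\tau_i$ as in the definition, with ratio $\eta'$. Put

$$f_j^t=\operatorname{err}(w_j^t,s_j^t),\qquad e_j^t=\operatorname{err}(u^t_{j,v_j^t},s_j^{t-1}),\qquad A_j^t=\sum_{v\ne v_j^t}\mu_j(t,v).$$

Let $E=\operatorname{err}(y_j,\sigma_j)\le\tau_j$ and $\zeta=25\lambda_*$. Note that $R\tau_0\le\lambda_*\tau_j$ and $B\zeta\le\lambda$. By (1),

$$f_j^0\le E+\zeta\tau_j .$$

We show, by induction on $j$ and then on $t$, that $f_j^t\le2\tau_j$ and that, for $t\ge1$,

$$e_j^t+A_j^t\le f_j^{t-1}+3\lambda_*\tau_j\le3\tau_j, \tag{6}$$

$$f_j^t\le f_j^{t-1}+\lambda e_j^t+\zeta\tau_j. \tag{7}$$

The state $s_j^{t-1}$ violates the filter of every $v\ne v_j^t$. Summing (2) over these $v$ gives

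$$A_j^t\le(1+\lambda_*)(f_j^{t-1}-e_j^t)+R\tau_0 .$$

Together with $f_j^{t-1}\le2\tau_j$, this gives (6).

Let $g$ be the group of $j$, and consider the copy of $\Pi$ that receives the job of port $j$ in slot $t$. By lemma 4.4(b), and by (6) for the ports up to $j$, this job differs from port $g$ of the copy by at most

$$6\eta\tau_j+24\tau_{j-1}+R\tau_0\le7\eta\tau_j. \tag{8}$$

Each earlier port $g'<g$ of this copy is an outlet assigned to a job of group $g'$, possibly a dummy. The first component of that job has error at most $3\tau_{g'B}$ with respect to the state of the job. By lemma 4.4(b), the input of port $g'$ has error at most $28\tau_{g'B}$ with respect to the same state.

We apply property (b) of $\Pi$ with

$$\tilde\tau_0=\tau_0,\qquad\tilde\tau_{g'}=28\tau_{g'B}\quad(1\le g'<g),\qquad\tilde\tau_g=e_j^t+7\eta\tau_j .$$

These numbers have the required ratios. In particular, $\tilde\tau_{g-1}\le28\eta'\tau_j\le7\eta^2\tau_j\le\eta\tilde\tau_g$. Using (8) once more, for the output component, we obtain

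$$\operatorname{err}(u'^t_{j,v_j^t},s_j^t)\le(1+\lambda)e_j^t+21\eta\tau_j .$$

The other addresses contribute to $f_j^t$ at most their total mass, which is $A_j^t$ up to $R\tau_0$. Adding this and using (6) gives (7). Summing (7) gives

$$f_j^t\le\tau_j+3B\lambda\tau_j+(B+1)\zeta\tau_j\le2\tau_j,$$

which completes the induction.

It remains to show that the errors $e_j^t$ are small on average. Let $\Sigma=\sum_te_j^t$. By (7), $f_j^{t-1}\le E+\lambda\Sigma+\lambda\tau_j$. Summing (6) over $t$ therefore gives

$$\Sigma+\sum_tA_j^t\le BE+B\lambda\Sigma+2B\lambda\tau_j\le BE+\Sigma/8+\tau_j/4. \tag{9}$$

The slots run through all the seeds of the short code, so $\sum_tA_j^t=B\operatorname{err}(\mu_j,\sigma_j)$. The link $\mu_j\to y_j$ has leak at most $d/B$. Hence

$$\sum_tA_j^t\ge(B-d)E-BR\tau_0\ge BE-d\tau_j-\tau_j/4. \tag{10}$$

Subtracting (10) from (9) gives $\tfrac78\Sigma\le(d+\tfrac12)\tau_j$, and so $\Sigma\le2d\tau_j$. Finally, (7) and the last link give

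$$\operatorname{err}(y_j',G^B\sigma_j)\le E+\lambda\Sigma+(B+2)\zeta\tau_j\le(1+4d\lambda)\tau_j .\qquad\square$$

**Proof (Theorem 4.1):** Add to $F$ a counter that freezes the state after $T$ steps. Since $\log T\le S$, this multiplies $S$ by a constant. It now suffices to simulate any number of steps that is at least $T$.

Let $B$ be the least power of $q(\alpha)$ with $B\ge\max\{(T/P)^{1/J},S^{C_1}\}$. Then $PB^J\ge T$. Since $P\le\sqrt T$, also $P\le B^J$.

Put $F_J=F$ and $F_{l-1}=\mathrm{id}\times F_l$. Define

$$\lambda_l=25B^{1+2\alpha l}\lambda_*,\qquad\eta_0=\lambda_*/R,\qquad\eta_{l+1}=\eta_l^2/(2R).$$

By (1), a link for $F_0$ is a $(1,\lambda_0,\eta_0)$-simulator of $F_0$. Since $\alpha J\ge2$, we have $\lambda_l\le25B^{-3}\le1/(8B)$ for all $l\le J$. Lemma 4.5 therefore gives, by induction, a $(B^l,\lambda_l,\eta_l)$-simulator of $F_l^{B^l}$.

For $l=J$ its size is at most $(J+1)(2B^2)^JR$. Since $J$ is constant, $\eta:=\eta_J\ge B^{-O(1)}$.

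Connect the first $P$ ports in series:

$$y_1=\phi(\sigma),\qquad y_{j+1}=\eta\,y_j'\quad(j<P).$$

Add a filter on $y_P'$ requiring the first bit to be 1. The other ports remain free. Put $\sigma_j=F^{(j-1)B^J}(\sigma)$.

If the first bit of $F^T(\sigma)$ is 1, property (a) with $m_j=\eta^{j-1}$ gives a solution with entries in $[0,1]$.

Suppose that bit is 0. Consider a $\tau$-solution, and put $\tau_j=\tau\eta^{-j}$. We have $\operatorname{err}(y_1,\sigma_1)\le K\tau\le\tau_1$. By induction on $j$, property (b) gives

$$\operatorname{err}(y_j',\sigma_{j+1})\le2\tau_j,\qquad\operatorname{err}(y_{j+1},\sigma_{j+1})\le2\eta\tau_j+K\tau\le\tau_{j+1},$$

the first for $j\le P$ and the second for $j<P$.

The mass equations give $|y_P'|\ge\eta^{P-1}-2R\tau$, while (2) gives $|y_P'|\le4\tau_P+R\tau$. Hence $\eta^{P-1}\le6\tau\eta^{-P}$, and so $\tau>\eta^{2P}$.

Now apply lemma 2.3. By (3), the program has

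$$B\le n\le B^{(2+\epsilon)J}\le(T/P)^{2+\epsilon}S^C$$

variables. In the second case its value is at least $\eta^{2P}/n\ge n^{-CP}$. Each row has a common denominator of size $B^{O(1)}$, which gives the bound on the data.

There are a constant number of levels, and each consists of explicitly indexed copies of the systems of section 3 and of routers. The construction is therefore in NC. □

## 5. Concluding Remarks

Theorems 3.3 and 4.1 are unconditional. The iteration lower bounds drawn from them are conditional, and corollary 4.2 determines the exponent only, leaving room for subpolynomial savings. Since linear programs are special cases, the same lower bounds hold for convex quadratic and semidefinite programming.

The restriction to parallel iterations cannot be dropped. Jiang, Kyng and Zöcklein [11] need only $O(\log(n/\epsilon))$ outer iterations, but each of them contains a long sequential coordinate descent. Under assumption 2.1, the inner loop of such a method cannot be run in parallel time $n^{1/2-\gamma}$ with polynomial work.

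We have not settled the range $L>\sqrt n$, which includes the exact solution of general programs with integer data. There $\sqrt n\,L$ exceeds $n$, and a new obstacle appears. An optimal basis is described by $n$ bits and can be checked in NC. A reduction like theorem 4.1 with $n\le T^{1-\gamma}$ would thus give every small-memory computation of length $T$ a certificate of $T^{1-\gamma}$ bits that can be checked in polylogarithmic depth. We know of no such certificates. Whether $\sqrt n\,L$ can be improved in that range remains open.
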